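\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[totalwidth=450pt,totalheight=640pt]{geometry}

\newtheorem{DEF}{Definition}
\newtheorem{LEM}{Lemma}
\newtheorem{THE}{Theorem}
\newtheorem{COR}{Corollary}
\newtheorem{CLM}{Claim}
\theoremstyle{definition}
\newtheorem{EXA}{Example}

\newcommand{\SA}{\textsc{Subjective Acceptance}}
\newcommand{\OA}{\textsc{Objective Acceptance}}

\title{Short Proofs of Complexity Results for\\ Persuasive Argumentation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the value-based argumentation systems of Bench-Capon (\emph{J.~Logic Comput.}~13, 2003), the success of an attack depends on how an audience ranks values. Kim, Ordyniak, and Szeider (\emph{Artificial Intelligence}~175, 2011) proved three theorems on deciding whether an argument is accepted by some audience or by all audiences. The two problems are NP-hard and co-NP-hard, respectively, for value-width~2 and attack-width~1. They are solvable in polynomial time for bipartite systems of value-width~2, and in linear time if the extended graph structure has bounded treewidth.

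We give a short direct proof of each theorem. Hardness follows from one induction over the clauses of a formula, with no characterization of acceptance. The bipartite case follows from one lemma that turns acceptance into reachability. The treewidth case follows from one recurrence, without monadic second-order logic or Courcelle's Theorem.
\end{abstract}

\section{Introduction}

An argumentation system in the sense of Dung~\cite{Dung} is a directed graph of arguments and attacks. Bench-Capon~\cite{BC} assigned a \emph{value} to each argument and let an \emph{audience} rank the values; an attack fails if its target has a higher value than its source. An argument is \emph{subjectively accepted} if some audience accepts it, and \emph{objectively accepted} if all audiences do.

Dunne and Bench-Capon~\cite{DBC} showed that the two decision problems are NP-complete and co-NP-complete, respectively. Dunne~\cite{Dunne07} showed that they stay hard on trees in which at most three arguments share a value. He conjectured that they become tractable if at most two arguments share a value, or if the number of attacks within values is bounded. Kim, Ordyniak, and Szeider~\cite{KOS} refuted both conjectures and found two tractable classes. We are not aware of other proofs of their results.

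\paragraph{Our Contribution}
The paper~\cite{KOS} has three main theorems. We prove all of them at full strength and keep their numbering. Our three proofs are independent of each other.
\begin{itemize}
\item[(1)] \emph{Hardness for value-width 2 and attack-width 1.} The original proof first characterizes subjective acceptance by ``certifying paths,'' which are defined by five conditions. It then characterizes objective acceptance, and applies both results (Lemmas~1 and~2 there) to a reduction. We need neither characterization. One cycle of three implications, proved from the definitions, handles both problems. The same construction covers bipartite value graphs without a further gadget.
\item[(2)] \emph{Polynomial time for bipartite systems of value-width 2.} The original proof takes five lemmas and a proposition. Its algorithm tests the partial paths as well, because a certifying path has to meet conditions at every step. We show that a condition on the last argument is enough. This leaves one lemma and saves a factor of the number of values in the time bound.
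\item[(3)] \emph{Linear time for extended graph structures of bounded treewidth.} The original proof encodes audiences as orientations of a reference graph, builds a relational structure, bounds its treewidth, and applies Courcelle's Theorem~\cite{Courcelle} to two formulas. We use one recurrence for both problems. It rests on the fact that two total orderings which agree on their common elements can be merged.
\end{itemize}

Several ideas are inherited. Our reduction is that of~\cite{KOS} without its connecting pairs and terminal argument. Choosing one literal per layer goes back to the hardness proof for paths that avoid forbidden pairs~\cite{GMO}. Also from~\cite{KOS} are the ideas of ranking the values of a path above all others, and of searching a separate subgraph for each possible end of the path. Our recurrence combines the bookkeeping of dynamic programming for Dung's systems~\cite{DPW} with the gluing of orderings known in constraint satisfaction as the patchwork property~\cite{DJOO}.

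The proofs cite only Dung's basic fact on acyclic systems, the NP-hardness of 3SAT and its monotone variant, and Bodlaender's algorithm for finding a tree decomposition. The route through Courcelle's Theorem needs such a decomposition too.

Section~\ref{sec:pre} contains the definitions. Section~\ref{sec:width} proves the two theorems on value-width~2, and Section~\ref{sec:tw} the theorem on treewidth. Section~\ref{sec:concl} concludes.

\section{Arguments, values, and acceptance}\label{sec:pre}

\subsection{Value-based systems}

\begin{DEF}
A \emph{value-based system} $F=(X,A,V,\eta)$ consists of a finite set $X$ of \emph{arguments}, a set $A\subseteq X\times X$ of \emph{attacks}, a set $V$ of \emph{values}, and a map $\eta\colon X\to V$. No directed cycle of attacks, and in particular no loop, may consist of arguments of a single value.
\end{DEF}

Unused values play no role, so we assume $V=\eta(X)$. A set of arguments is \emph{conflict-free} if there is no attack between its members.

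\begin{DEF}
An \emph{audience} is a total ordering $\leq$ of $V$ (a ``specific audience'' in~\cite{KOS}). With respect to $\leq$, an argument $x$ \emph{defeats} $y$ if $x$ attacks $y$ and $\eta(x)\geq\eta(y)$. A set $S\subseteq X$ is \emph{admissible} if every argument that defeats a member of $S$ lies outside $S$ and is defeated by a member of $S$.
\end{DEF}

Values do not increase along defeats, so the defeat relation is acyclic. By Dung~\cite{Dung}, there is then a unique maximal admissible set, the \emph{preferred extension}, and it defeats every argument outside it. Its members are \emph{accepted} by the audience, and the other arguments are \emph{rejected}. We use this in the following form.
\begin{itemize}
\item[(F1)] An argument is rejected if and only if an accepted argument defeats it. By induction along the defeat relation, this rule determines the status of every argument.
\item[(F2)] All members of an admissible set are accepted.
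\end{itemize}

\subsection{Problems and graphical models}

Given $F$ and a query argument $q\in X$, \SA\ asks whether some audience accepts $q$, and \OA\ asks whether every audience does.

\begin{DEF}
The system $F$ is \emph{bipartite} if $X$ can be split into two conflict-free sets. Its \emph{value graph} has vertex set $V$ and joins two distinct values if an argument of one attacks an argument of the other. Its \emph{extended graph structure} has vertex set $X$ and joins two distinct arguments if one attacks the other or they have the same value.
\end{DEF}

As in the results of~\cite{KOS}, loops and directions in the value graph are disregarded.

\section{Systems of value-width 2}\label{sec:width}

\begin{DEF}
The \emph{value-width} of $F$ is $\max_{v\in V}|\eta^{-1}(v)|$. Its \emph{attack-width} is the number of attacks $(x,y)$ with $\eta(x)=\eta(y)$.
\end{DEF}

\begin{THE}\label{thm:hard}
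For value-based systems of value-width~2 and attack-width~1, {\upshape(A)} \SA\ is NP-hard and {\upshape(B)} \OA\ is co-NP-hard. This holds even if the attack relation is acyclic.
\end{THE}

\begin{THE}\label{thm:bip}
For bipartite value-based systems of value-width at most~2, both {\upshape(A)} \SA\ and {\upshape(B)} \OA\ can be decided in time $O(|X|\cdot(|X|+|A|))$.
\end{THE}

\subsection{Hardness for attack-width 1}

We prove Theorem~\ref{thm:hard} by reduction from 3SAT. Let $\Phi$ have clauses $C_1,\dots,C_m$, $m\geq1$. Add a clause $C_0$ that consists of one new variable; this does not affect satisfiability. Let the \emph{layer} $L_j$ be the set of literal occurrences in $C_j$, and write $L_0=\{s\}$.

Each occurrence $\ell$ is a value, carried by two arguments $x_\ell$ and $z_\ell$. One more argument $r$ has a value of its own. The attacks are:
\begin{enumerate}
\item $(z_s,x_s)$ and $(x_s,r)$;
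\item $(x_\ell,z_k)$ for all $k\in L_{j-1}$ and $\ell\in L_j$, where $1\leq j\leq m$;
\item $(z_\ell,x_k)$ for all $k\in L_{j-1}$ and $\ell\in L_j$, where $1\leq j<m$;
\item $(x_\ell,x_k)$ whenever $k$ and $\ell$ are complementary and $\ell$ lies in a later layer than $k$.
\end{enumerate}
Regard the value of $r$ as layer $-1$. Then every attack except $(z_s,x_s)$ leads to an earlier layer. So the system is acyclic and has value-width~2 and attack-width~1. It can be built in polynomial time, and both parts of Theorem~\ref{thm:hard} follow from the next claim.

\begin{CLM}
The following are equivalent: {\upshape(i)} $\Phi$ is satisfiable; {\upshape(ii)} some audience rejects $r$; {\upshape(iii)} some audience accepts $x_s$.
\end{CLM}

\begin{proof}
(i)$\Rightarrow$(ii). Fix a satisfying assignment and choose a true occurrence $\ell_j\in L_j$ for each $j$. Rank $\ell_0<\dots<\ell_m$ above all other values. The set $S=\{x_{\ell_0},\dots,x_{\ell_m}\}$ is conflict-free. An argument that defeats a member of $S$ has one of the chosen values, so it is some $z_{\ell_j}$, and $j<m$ because $z_{\ell_m}$ attacks nothing. It is therefore defeated by $x_{\ell_{j+1}}$. By (F2), $x_s$ is accepted, and it defeats $r$.

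(ii)$\Rightarrow$(iii). The only attacker of $r$ is $x_s$.

(iii)$\Rightarrow$(i). Fix an audience that accepts $x_s$. We find values $\ell_0<\dots<\ell_m$ with $\ell_j\in L_j$ such that $x_{\ell_j}$ is accepted and, if $j<m$, $z_{\ell_j}$ is rejected. We can start with $\ell_0=s$, since $z_s$ defeats $x_s$. Suppose that $k=\ell_{j-1}$ has been found, where $j\leq m$. As $z_k$ is rejected, it is defeated by an accepted argument. This must be some $x_\ell$ with $\ell\in L_j$ and $\ell>k$. If $j<m$, then $z_\ell$ defeats the accepted argument $x_k$ and so is rejected. Put $\ell_j=\ell$.

If $\ell_i$ and $\ell_j$ were complementary for some $i<j$, then $x_{\ell_j}$ would defeat $x_{\ell_i}$, although both are accepted. So the chosen literals can all be made true.
\end{proof}

\begin{EXA}\label{exa:hard}
Let $C_1=u$ and $C_2=\lnot u$, with occurrences $a$ and $b$. To accept $x_s$, an audience must accept $x_a$ and rank $a$ above $s$, so as to defeat $z_s$. Now $z_a$ defeats $x_s$, and the only remedy is to rank $b$ above $a$. But then the unattacked argument $x_b$ defeats $x_a$ as well as $z_a$.
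\end{EXA}

We also recover the answer given in~\cite{KOS} to a question of Dunne~\cite{Dunne10}. As there, we start from monotone formulas.

\begin{COR}
Theorem~\ref{thm:hard} remains true if the value graph is also required to be bipartite.
\end{COR}

\begin{proof}
3SAT is NP-hard for formulas in which each clause has only positive or only negative literals~\cite{GJ}. We may assume that both kinds of clause occur, since otherwise the formula is satisfiable. By repeating and reordering clauses, make $C_j$ positive for even $j$ and negative for odd $j$. Then each edge of the value graph joins layers of different parity.
\end{proof}

\subsection{Polynomial-time algorithm for bipartite systems}

We turn to Theorem~\ref{thm:bip}. By adding isolated arguments we may assume that each argument $x$ shares its value with exactly one other argument $\bar x$. Split $X$ into conflict-free sets $P$ and $X\setminus P$ with $q\in P$.

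Let $H$ be the directed graph on $P$ with an edge from $x$ to $y$ whenever $y$ attacks $\bar x$. For $t\in P$ put
\[
N(t)=\begin{cases}
\emptyset & \text{if $t$ attacks $\bar t$,}\\
\{\,x\in P \mid \bar t \text{ attacks } x\,\} & \text{otherwise.}
\end{cases}
\]
Paths are directed, have distinct vertices, and may consist of a single vertex.

\begin{LEM}\label{lem:reach}
The argument $q$ is subjectively accepted if and only if, for some $t\in P$, there is a path from $q$ to $t$ in $H$ with no vertex in $N(t)$.
\end{LEM}

\begin{proof}
Let $q=x_1,\dots,x_k=t$ be such a path and $S$ its vertex set. For $i<k$, the argument $\bar x_i$ is attacked by $x_{i+1}$ and so lies outside $P$. Hence the values $\eta(x_i)$ are distinct, and we can rank $\eta(x_1)<\dots<\eta(x_k)$ above all other values. As $S\subseteq P$ is conflict-free, only the arguments $\bar x_i$ can defeat a member of $S$. If $i<k$, then $x_{i+1}$ defeats $\bar x_i$. If $\bar t$ attacks a member of $S$, then $t$ defeats $\bar t$, because $S$ avoids $N(t)$. So $S$ is admissible and $q$ is accepted.

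Conversely, fix an audience that accepts $q$. Among the paths in $H$ that start at $q$ and consist of accepted arguments of strictly increasing value, take a longest one. Let $t$ be its end, and suppose that it contains some $x\in N(t)$. Then $\bar t$ defeats $x$, so $\bar t$ is rejected, and some accepted $y$ defeats $\bar t$. Since $y$ attacks an attacker of $x$, we have $y\in P$. Since $N(t)\neq\emptyset$, we have $y\neq t$, and hence $\eta(y)>\eta(t)$. So $y$ extends the path, a contradiction.
\end{proof}

\begin{EXA}
Delete the attack $(x_b,x_a)$ from Example~\ref{exa:hard}, and let $q=x_s$ and $P=\{x_s,x_a,x_b\}$. Then $H$ is the path $x_s,x_a,x_b$. We have $N(x_s)=N(x_a)=\{x_s\}$ and $N(x_b)=\emptyset$, so the lemma applies with $t=x_b$.
\end{EXA}

\begin{proof}[Proof of Theorem~\ref{thm:bip}]
(A) The graph $H$ has at most $|A|$ edges. For each $t\in P$, test the condition of Lemma~\ref{lem:reach} by one search in $H-N(t)$.

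(B) If $\bar q$ attacks $q$, the answer is no: an audience that ranks $\eta(q)$ highest leaves $\bar q$ undefeated and rejects $q$. Otherwise form $F'$ by deleting all attacks that involve $\bar q$ and adding $(q,\bar q)$. This system is again bipartite and of value-width~2.

Fix an audience. A path of defeats from $\bar q$ to $q$ would stay within the value $\eta(q)$, so neither system has one. By (F1), the status of $q$ depends only on the arguments that reach it along defeats, and is therefore the same in $F$ and $F'$. In $F'$, the argument $\bar q$ is accepted exactly if $q$ is rejected. Hence $q$ is objectively accepted in $F$ if and only if $\bar q$ is not subjectively accepted in $F'$. Now apply~(A).
\end{proof}

\section{Linear-time algorithm for extended graph structures of bounded treewidth}\label{sec:tw}

\begin{DEF}
A \emph{tree decomposition} $(T,\chi)$ of a graph assigns to each node $t$ of a tree $T$ a \emph{bag} $\chi(t)$ of vertices. The ends of each edge must share a bag, and the nodes whose bags contain a given vertex must form a nonempty subtree. The \emph{width} is the largest bag size minus~1, and the \emph{treewidth} of the graph is the least possible width.
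\end{DEF}

\begin{THE}\label{thm:tw}
For each fixed $w\geq2$, \SA\ and \OA\ can be decided in linear time for value-based systems whose extended graph structure has treewidth at most $w$. If a tree decomposition of that graph with $n$ nodes and width at most $w$ is given, time $2^{O(w\log w)}\cdot n$ suffices.
\end{THE}

The extended graph structure has at most $w|X|$ edges and can be built in linear time. For fixed $w$, Bodlaender's algorithm~\cite{Bod} finds in linear time a decomposition of width at most $w$ of any graph that has one. So it is enough to prove the second statement.

Root the decomposition at a node $\rho$ with $q\in\chi(\rho)$. By duplicating bags we may assume that each node has at most two children; there are still $O(n)$ nodes. Let $Y_t$ be the union of the bags at and below $t$. Let $B_t$ be the intersection of $\chi(t)$ with the bag of its parent, with $B_\rho=\{q\}$, and put $I_t=Y_t\setminus B_t$. If $c$ is a child of $t$, then an argument of $I_c$ occurs only in bags at and below $c$. This gives the usual separation property.
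\begin{itemize}
\item[(S)] $Y_t$ is the disjoint union of $\chi(t)$ and the sets $I_c$ for the children $c$ of $t$. In the extended graph structure, all neighbors of an argument of $I_c$ lie in $Y_c$.
\end{itemize}

\subsection{Gluing audiences}

A \emph{guess} on $Y\subseteq X$ is a pair $g=(\leq,S)$ of a total ordering of $\eta(Y)$ and a set $S\subseteq Y$. Its restriction $g|B$ to $B\subseteq Y$ consists of the induced ordering of $\eta(B)$ and the set $S\cap B$. Let $D(g)$ be the set of arguments of $Y$ that are defeated, with respect to $\leq$, by a member of $S$. The guess \emph{settles} an argument that lies in exactly one of $S$ and $D(g)$. By (F1), a guess on $X$ settles all arguments if and only if $S$ is the set of arguments accepted by $\leq$.

\begin{LEM}\label{lem:glue}
Let $g_0$ be a guess on $\chi(t)$, and for each child $c$ of $t$ let $g_c$ be a guess on $Y_c$ with $g_c|B_c=g_0|B_c$. Then some guess $g$ on $Y_t$ restricts to all of these, and every such $g$ satisfies $D(g)=D(g_0)\cup\bigcup_c D(g_c)$.
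\end{LEM}

\begin{proof}
Add the sets $Y_c$ to $\chi(t)$ one at a time. By (S), the union $Z$ formed so far meets $Y_c$ in $B_c$. If $y\in I_c$ and $z\in Z$ have the same value, then they are neighbors, so $z\in B_c$. Hence $\eta(Z)\cap\eta(Y_c)=\eta(B_c)$, and the two orderings agree on their common values. These values cut each ordering into gaps. Merge the orderings by concatenating corresponding gaps, and take the union of the two chosen sets. The formula for $D(g)$ holds because, by (S), each attack within $Y_t$ lies within $\chi(t)$ or within some $Y_c$.
\end{proof}

\subsection{The recurrence}

\begin{proof}[Proof of Theorem~\ref{thm:tw}]
We compute, from the leaves upwards, the sets of \emph{records}
\[
R(t)=\{\,(g|B_t,\;D(g)\cap B_t)\mid g\text{ is a guess on $Y_t$ that settles all of $I_t$}\,\}.
\]
The same rule applies at every node, including the leaves.
\begin{quote}
Run through all guesses $g_0=(\leq,S)$ on $\chi(t)$ and all choices of a record $(g_0|B_c,D_c)\in R(c)$ for each child $c$. Put $D=D(g_0)\cup\bigcup_c D_c$. If each argument of $\chi(t)\setminus B_t$ lies in exactly one of $S$ and $D$, output $(g_0|B_t,\,D\cap B_t)$.
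\end{quote}
To verify the rule, let $g$ be a guess on $Y_t$ with restrictions $g_0$ and $g_c$, and put $D_c=D(g_c)\cap B_c$. Lemma~\ref{lem:glue} and (S) give
\[
D(g)\cap\chi(t)=D\qquad\text{and}\qquad D(g)\cap I_c=D(g_c)\cap I_c .
\]
So $g$ settles $I_t$ if and only if each $g_c$ settles $I_c$ and the test in the rule succeeds. In that case the output is the record of $g$. Thus every member of $R(t)$ is output. Conversely, for any choice made by the rule, take guesses $g_c$ that witness the chosen records. By Lemma~\ref{lem:glue} they and $g_0$ are the restrictions of some $g$, so every output belongs to $R(t)$.

At the root, keep the records $((\leq,S),D)$ in which $q$ lies in exactly one of $S$ and $D$. They are the records of the guesses that settle all of $X$, that is, of the audiences together with their accepted arguments. So $q$ is subjectively accepted if and only if $q\in S$ in some kept record, and objectively accepted if and only if $q\in S$ in all of them.

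For the running time, store each attack at the end whose topmost bag is farther from the root, breaking ties arbitrarily. That bag contains both ends. Hence each argument stores at most $2w$ attacks, and an attack can be looked up in time $O(w)$. A node has at most $(w+1)!\,2^{w+1}$ guesses on its bag, at most $(w+1)!\,4^{w+1}$ records, and at most two children. The rule therefore takes time $2^{O(w\log w)}$ per node.
\end{proof}

The remaining result of~\cite{KOS} follows as it does there.

\begin{COR}
Both acceptance problems can be decided in linear time for systems of bounded value-width whose value graphs have bounded treewidth.
\end{COR}

\begin{proof}
In a tree decomposition of the value graph, replace each value by the arguments that carry it. The result is a decomposition of the extended graph structure with bags of bounded size.
\end{proof}

\section{Conclusion}\label{sec:concl}

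We have proved the three theorems of Kim, Ordyniak, and Szeider without their certifying-path lemmas and without logic. Both results on value-width~2 come from one effect: an audience that promotes a defender also promotes the other argument of the same value, which may call for a further defender. In general the defenders can attack each other, and avoiding these conflicts encodes satisfiability. In a bipartite system they lie on one side, and only reachability remains. The treewidth result holds because the two sides of a separator of the extended graph structure share only values that occur in the separator, so their audiences can be merged. We leave open whether the factor $2^{O(w\log w)}$ in Theorem~\ref{thm:tw} can be lowered to $2^{O(w)}$.

\begin{thebibliography}{99}\small

\bibitem{BC} T.~J.~M. Bench-Capon. Persuasion in practical argument using value-based argumentation frameworks. \emph{J. Logic Comput.}, 13(3):429--448, 2003.

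\bibitem{Bod} H.~L. Bodlaender. A linear-time algorithm for finding tree-decompositions of small treewidth. \emph{SIAM J. Comput.}, 25(6):1305--1317, 1996.

\bibitem{Courcelle} B.~Courcelle. The monadic second-order logic of graphs I: Recognizable sets of finite graphs. \emph{Information and Computation}, 85(1):12--75, 1990.

\bibitem{DJOO} K.~K. Dabrowski, P.~Jonsson, S.~Ordyniak, and G.~Osipov. Solving infinite-domain CSPs using the patchwork property. arXiv:2107.01428, 2021. Preliminary version in AAAI 2021.

\bibitem{Dung} P.~M. Dung. On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and $n$-person games. \emph{Artificial Intelligence}, 77(2):321--357, 1995.

\bibitem{Dunne07} P.~E. Dunne. Computational properties of argument systems satisfying graph-theoretic constraints. \emph{Artificial Intelligence}, 171:701--729, 2007.

\bibitem{Dunne10} P.~E. Dunne. Tractability in value-based argumentation. In \emph{Proc. COMMA 2010}. IOS Press, 2010.

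\bibitem{DBC} P.~E. Dunne and T.~J.~M. Bench-Capon. Complexity in value-based argument systems. In \emph{Proc. JELIA 2004}, LNCS 3229, pages 360--371. Springer, 2004.

\bibitem{DPW} W.~Dvo\v{r}\'ak, R.~Pichler, and S.~Woltran. Towards fixed-parameter tractable algorithms for abstract argumentation. \emph{Artificial Intelligence}, 186:1--37, 2012.

\bibitem{GMO} H.~N. Gabow, S.~N. Maheshwari, and L.~J. Osterweil. On two problems in the generation of program test paths. \emph{IEEE Trans. Software Eng.}, 2(3):227--231, 1976.

\bibitem{GJ} M.~R. Garey and D.~S. Johnson. \emph{Computers and Intractability}. Freeman, 1979.

\bibitem{KOS} E.~J. Kim, S.~Ordyniak, and S.~Szeider. Algorithms and complexity results for persuasive argumentation. \emph{Artificial Intelligence}, 175:1722--1736, 2011. Statement numbers refer to arXiv:1104.4290.

\end{thebibliography}

\end{document}
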